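# What Does a Small Risk of Error Save?

Claude

*Autonomous unpublished manuscript*

## Soft Certificates and Instance-Optimal Model Choice

### Abstract

Proving which of $K$ classifiers is best on an evaluation pool can take most of its $n$ labels. We study the cost when the choice may be wrong with probability $\delta$ on each labeling. We introduce soft certificates, in which each row is read, sampled or left unread. For independent labels with probabilities in $[\eta,1-\eta]$, their expected size determines the optimal label cost up to factors polynomial in $1/\eta$ and $\log(nK)$.

One polynomial-time policy, given neither the probabilities nor $\eta$, is within a factor $O(\eta^{-2}\log K\log^4(nK))$ of the best policy designed for those probabilities. The bound holds for every pool and every $\delta\le1/4$, with no additive term. It covers the area under the generalized risk–coverage curve (AUGRC), accuracy and other affine risks with polynomially bounded integer weights. Both the exact certificate size and the experimental-design complexity of active learning can exceed this cost by a factor of nearly $\sqrt n$.

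## 1 Introduction

How many labels does a model comparison save by accepting a small probability of error? Kuboyama (2026) measures the cost of accepting none. A certificate there is a set of labels that forces the full-pool winner. In the main AUGRC experiments, minimum certificates contain more than half of the pool on average. For independent confidence orders and errors, every exact policy reads almost all of it. That paper gives no acquisition bound for general fitted candidates.

An evaluator will often accept an error probability $\delta$, and can then treat rows in three ways. Rows with large weights can be read. A large group of small weights can be sampled. A group too light to overturn the result can be left unread. The right division depends on the unknown labels, and one division must serve all $K-1$ comparisons with the unknown winner.

We show that the cheapest such division governs the label cost, and that it can be matched without a model of the labels.

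Our contributions are:

1. **One quantity covers every error level.** The soft certificate size characterizes the optimal cost up to logarithmic factors at any fixed noise level $\eta$. It equals the exact certificate size when $\delta$ is small enough (Theorem 1).
2. **One policy attains it.** The policy is $\delta$-correct on every labeling, and its overhead is polylogarithmic in the numbers of rows and candidates. Its analysis also allows dependent labels (Theorem 2).
3. **Knowing the label distribution helps little.** Repeated runs of any $\delta$-correct policy yield a soft certificate, even if that policy was designed for the true distribution (Theorem 3).

Section 2 fixes the model, and Section 3 defines soft certificates and states the main result. Section 4 constructs the policy. Section 5 proves the lower bound and shows that a dependence on $\eta$ is necessary.

## 2 Setting

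A pool has hidden labels $y\in\{0,1\}^n$. Each of $K\ge2$ candidates has a known risk function

$$r_j(y)=c_j+\sum_i a_{ji}y_i$$

with integer coefficients. The winner has the smallest risk, and ties go to the smaller index.

Kuboyama (2026) puts $2n^2$ times AUGRC in this form, with $|a_{ji}|\le2n$. For shared multiclass predictions, $y_i$ is the error indicator. Error counts and selective error at a fixed coverage have the same form. We extend each $r_j$ affinely to $[0,1]^n$.

**Removing ties.** Replace $r_j$ by $2Kr_j+j$. This preserves the winner. Afterwards, all $a_{ji}$ are multiples of $2K$ and the $c_j$ are distinct modulo $2K$.

Let $W$ be the maximum of $n$, $K$ and all $|a_{ji}|$. For AUGRC and accuracy, $W=O(nK)$. We assume that the winner is not the same for all $y$, since otherwise no label is needed.

**Policies.** A policy reads labels adaptively and may use its own randomness. Reading a row again returns the same label, and $N$ counts distinct rows read. The policy is *$\delta$-correct* if, for every $y$, it returns the winner with probability at least $1-\delta$.

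For a label distribution $P$, let

$$\mathrm{OPT}_\delta(P)=\inf\{\mathbb E_{y\sim P}N:\ \text{the policy is $\delta$-correct}\}.$$

Policies in this infimum may depend on $P$ and use unlimited computation. Throughout, $0<\delta\le1/4$ and

$$L=c_0\ln(W/\delta),$$

where $c_0$ is a sufficiently large absolute constant. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Soft certificates

Give row $i$ a precision $z_i\in[0,\infty]$, and consider the region

$$\Big\{y'\in[0,1]^n:\ \sum_i z_i(y_i'-y_i)^2\le L\Big\},\tag{1}$$

with $\infty\cdot0=0$. Call $z$ a *soft certificate* for $y$ if the winner of $y$ has minimum risk throughout this region. Its size is $\sum_i\min(1,z_i)$. Let $C_L(y)$ be the infimum of these sizes.

Raising an entry $z_i\ge1$ to $\infty$ costs nothing, and we always do so. Thus $z_i=\infty$ stands for reading a row, $0<z_i<1$ for sampling it, and $z_i=0$ for leaving it unread.

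Let $C(y)$ be the minimum size of an exact certificate. Then

$$1\le C_L(y)\le C(y)\le n,\qquad C_L(y)=C(y)\quad\text{if }L\ge n.$$

Indeed, a vector of size below one permits the whole cube, and exact certificates are the case $z\in\{0,\infty\}^n$. For $L\ge n$, finite entries impose no constraint.

At the other extreme, suppose the winner leads by $\varepsilon>0$ in AUGRC. Equal precisions and Cauchy–Schwarz give $C_L(y)=O(L/\varepsilon^2)$.

**Theorem 1 (Label cost at every error level).** *There is a $\delta$-correct polynomial-time policy, given only the risk functions and $\delta$, with the following property. For every $\eta\in(0,1/2]$ and every product distribution $P$ with $\Pr(y_i=1)\in[\eta,1-\eta]$ for all $i$,*

$$\Omega\Big(\frac{\eta}{\log^3W}\Big)\,\mathbb E C_L(y)\ \le\ \mathrm{OPT}_\delta(P)\ \le\ \mathbb EN\ \le\ O\Big(\frac{\log K\log W}{\eta}\Big)\,\mathbb E C_L(y).$$

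*In particular, $\mathbb EN=O(\eta^{-2}\log K\log^4W)\,\mathrm{OPT}_\delta(P)$.*

This follows from Theorems 2 and 3. The probabilities may differ between rows and depend arbitrarily on the predictions and ranks. For example, an adversary may choose all labels before each is flipped independently with probability $\eta$. Running time counts arithmetic operations, square roots and Poisson draws as single steps.

**A worked example.** Compare accuracy for an even number $K$ of candidates. On $K$ common rows, only candidate 1 predicts one, and each label is one with probability $.9$. Each rival also has $K/2$ private rows with fair labels, on which it alone predicts one. Thus $n=\Theta(K^2)$.

Candidate 1 and a rival disagree on $3K/2$ rows. Settling their comparison exactly takes at least half of these, so $C(y)\ge3K/4$.

The sampling guarantee of Katz-Samuels et al. (2021) is governed by

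$$\rho^*=\inf_{\lambda}\max_{j\ne k}\frac{\sum_i(a_{ji}-a_{ki})^2/\lambda_i}{(r_j(y)-r_k(y))^2},$$

where $k$ is the winner and $\lambda$ is a distribution on rows. Some losing rival's private rows have total mass $O(1/K)$. Cauchy–Schwarz then gives $\rho^*=\Omega(K)$.

Now put $z_i=100L/K$ on the common rows and zero elsewhere. Except with probability $e^{-\Omega(K)}$, candidate 1 leads by at least $.75K$ errors on those rows. Within (1), their labels move by at most $K/10$ in total, which costs at most $.2K$ of the lead. A rival's private rows cost at most $.5K$. Hence $\mathbb EC_L(y)=O(L)$.

For fixed $\delta$, both earlier quantities are $\Omega(\sqrt n)$, while the policy of Theorem 1 reads polylogarithmically many labels.

## 4 Matching a soft certificate

Elimination methods usually compare two rivals by adding their uncertainties relative to the winner. This loses a constant factor, which extra samples repair. The repair fails here, because multiplying a sampling rate of zero does not reduce the uncertainty of an unread row.

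Our policy instead guesses a certificate size $B$. It removes candidates that cannot be a winner with so small a certificate, and then verifies the survivor.

### 4.1 Counting correct guesses

A *fact* is a pair $\ell=(i,v)$, asserting that $y_i=v$. Let $Y$ be the set of $n$ true facts. For a function $f$ on facts, write $\sum_Yf$ for its sum over $Y$.

To *probe* a fact, read its row if necessary and check the assertion. A *hit* is a true fact that has been probed. We count each hit once.

**Theorem 2 (Acquisition bound).** *The policy of Section 4.5 is $\delta$-correct. On every labeling $y$, its expected number of hits is $O(C_L(y)\log K\log W)$.*

*If each label takes either value with probability at least $\eta$ conditional on all other labels, then*

$$\mathbb EN=O(\eta^{-1}\log K\log W)\,\mathbb EC_L(y).$$

We use the gains of Kuboyama (2026):

$$g_{jk}(i,v)=(a_{ji}-a_{ki})v-\min(0,a_{ji}-a_{ki})\ge0.$$

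They satisfy

$$r_j(y)-r_k(y)=\sum_Yg_{jk}-D_{jk},\tag{2}$$

where $D_{jk}$ is known before labeling. If a true fact has positive gain, moving its label a distance $\theta$ toward the other value lowers $r_j-r_k$ by $\theta g_{jk}$. In the rest of this section, $r_j$ means $r_j(y)$.

### 4.2 Sharing a budget among candidates

Elimination and verification use the same procedure. A *call* receives a budget $B\ge1$, a set $V$ of $m$ candidates, and for each $j\in V$ a function $u_j$ on facts with $0\le u_j\le2W$. Put

$$\gamma=\frac1{20},\qquad \beta=\frac{\gamma^2m}{2B},\qquad \kappa=1000.$$

The call maintains an active set $A$, initially $V$. Candidate $j$ has a scale $R_j$, initially $2nW$, and we write $\alpha_j=u_j/R_j$.

In each call, every fact starts *open*, with level $t_\ell=0$. Some facts are later *closed*. Let $O$ be the set of closed true facts. A fact entering $O$ receives fixed shares $s_j(\ell)\le\alpha_j(\ell)$. Suppressing $\ell$, define:

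| Fact | $\theta_j$ | $\varphi_j$ | $s_j$ |
|---|---|---|---|
| Open | $\min(1,\alpha_j/t)$ | $\min(1,t/\alpha_j)$ | $t\theta_j^2$ |
| In $O$ | $s_j/\alpha_j$ | $1$ | fixed at closing |

If $\alpha_j=0$, set $\theta_j=0$ and $\varphi_j=1$. For an open fact with $t=0<\alpha_j$, set $\theta_j=1$ and $\varphi_j=0$. Directly from these definitions,

$$s_j=\varphi_j\theta_j\alpha_j,\qquad \theta_j+\varphi_j\ge1,\qquad \varphi_ju_j=R_jt\theta_j\ \text{ on open facts}.\tag{3}$$

The number $\theta_j$ is how far we allow a label to move in favor of $j$. The number $\varphi_j$ is the fraction of $u_j$ that the sample will measure. Define the *spending* and *unresolved mass* of $j$ by

$$S_j=\sum_Ys_j,\qquad M_j=\sum_Y\theta_ju_j.$$

The call repeats the following round. It ends as soon as more than $\gamma m$ candidates have been removed from $A$.

> **One round**
>
> 1. **Read.** Candidate $j$ bids $b_j=\min(1,\alpha_j,L\alpha_j^2)$ on each open fact. While some open fact has $\sum_{j\in A}b_j\ge\beta$, probe and close it. If it is true, give each active $j$ the share $\beta b_j/\sum_{h\in A}b_h$, and then remove every $j$ with $\sum_Os_j\ge100$.
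> 2. **Set levels.** Raise the level of each open fact by the least amount that makes $\sum_{j\in A}\theta_j^2\le L\beta$.
> 3. **Sample.** Draw fresh independent $X_\ell\sim\mathrm{Poisson}(\kappa Lt_\ell)$ for the open facts. Probe those with $X_\ell>0$.
> 4. **Limit spending.** Remove every $j$ whose estimated $S_j$ is at least $100$.
> 5. **Refine.** Apply the rule of Section 4.3 or 4.4. Unless the call ends or aborts, that rule halves at least $\gamma m$ scales. Then remove every $j$ with $R_j<1/(2n+12)$.

For an active $j$ and a known function $0\le f\le\varphi_ju_j$, the estimate of $\sum_Yf$ is

$$\sum_Of+\sum_{\ell\in Y\text{ open},\ t_\ell>0}\frac{X_\ell f(\ell)}{\kappa Lt_\ell}.\tag{4}$$

It is unbiased, because $f$ vanishes on open facts of level zero. Call it *accurate* if its error is at most $R_j$. Step 4 uses $f=R_js_j$.

Each scale can be halved only $O(\log W)$ times. Every call therefore has $O(\log W)$ rounds.

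The first lemma says that a small certificate must tolerate the allowed movement for most candidates.

**Lemma 1 (Few candidates escape the certificate).** *Suppose $k$ is the winner and $C_L(y)<B$. After step 2, all but at most $\gamma^2m$ active candidates $j$ satisfy*

$$\sum_Y\theta_j\min(u_j,g_{jk})\le r_j-r_k+R_j.\tag{5}$$

*For any $B$, open facts always have $t_\ell\le1/L$.*

Call a candidate satisfying (5) *light*.

*Proof.* At level $1/L$ we would have $\theta_j^2=\min(1,L\alpha_j)^2\le Lb_j$. After step 1, the bids on an open fact total less than $\beta$. Step 2 therefore never raises a level above $1/L$.

After step 2, every true fact satisfies

$$\sum_{j\in A}\theta_j^2\le L\beta,\qquad \sum_{j\in A}\min(1,\theta_j\alpha_j)\le2\beta.\tag{6}$$

For an open fact, use step 2 and the inequality $\min(1,\theta_j\alpha_j)\le\theta_j^2/L+b_j$. For a fact in $O$, the shares $s_j=\theta_j\alpha_j$ total at most $\beta$. Each share was at most its bid, and $\alpha_j$ never decreases. Thus $s_j\le L\alpha_j^2$, which gives $\theta_j^2\le Ls_j$.

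Take a soft certificate $z$ of size at most $B$, and index its entries by the true facts. Let $Z$ contain those of infinite precision. Put

$$h_j=\sum_Z\min(1,\theta_j\alpha_j)+\frac1L\sum_{Y\setminus Z}z\,\theta_j^2.$$

By (6), $\sum_{j\in A}h_j\le2\beta B=\gamma^2m$. So at most $\gamma^2m$ candidates have $h_j\ge1$.

Suppose $h_j<1$. Move each label outside $Z$ with $g_{jk}>0$ by $\theta_j$. The resulting point lies in (1), so

$$\sum_{Y\setminus Z}\theta_jg_{jk}\le r_j-r_k.$$

Also, $h_j<1$ gives $\sum_Z\theta_ju_j<R_j$. These two bounds prove (5). ∎

**Lemma 2 (Spending after a refinement).** *Before its first halving, candidate $j$ has $S_j\le1$. If $M_j$ and $R_j$ are the values just before a halving, then $S_j\le4M_j/R_j$ until its next halving or removal.*

*Proof.* Before the first halving, $S_j\le\sum_Y\alpha_j\le1$.

For the second claim, use the values just before the halving. We show that each true fact later has share at most $4\theta_j\alpha_j$.

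A fact already in $O$ keeps the share $\theta_j\alpha_j$. For a fact that stays open, $\alpha_j$ doubles and the level does not fall, so $\theta_j$ at most doubles. If an open fact is closed later, its share is at most

$$\min(2\alpha_j,4L\alpha_j^2)\le4\alpha_j\min(1,L\alpha_j)\le4\theta_j\alpha_j,$$

since its level was at most $1/L$. Summing over $Y$ proves the claim. ∎

**Lemma 3 (Accuracy and cost).** *Step 1 makes $O(B)$ hits over a whole call. Given any history in which the earlier estimates were accurate, step 3 makes $O(B)$ hits in expectation, and each new estimate is inaccurate with probability at most $2e^{-L}$.*

*Proof.* Each fact in $O$ distributes total share $\beta$, and each candidate receives at most $101$ in fixed shares. Hence $|O|\le101m/\beta=O(B)$.

Let $S_j^\circ$ be the spending on open facts just after step 2. We claim that every active candidate has

$$S_j^\circ\le404.\tag{7}$$

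In the first round this follows from Lemma 2. In a later round, $j$ survived the previous step 4, when $S_j\le101$. Since then, $A$ has only shrunk and each $\alpha_h$ has at most doubled. Doubling a level would restore the condition in step 2, so each level has at most doubled. An open share equals $\min(t,\alpha_j^2/t)$, or zero when $t=0$, and has therefore grown by at most a factor of four. This proves (7).

By (3), the coefficients of the Poisson variables in (4) are at most $R_j/(\kappa L)$. The variance is at most $R_j^2S_j^\circ/(\kappa L)$. Bernstein's inequality bounds the probability of an error above $R_j$ by

$$2\exp\Big(-\frac{\kappa L}{2(404+1/3)}\Big)\le2e^{-L}.$$

Finally, consider an open true fact of positive level. When its level was last raised, the shares of the candidates then active summed to $L\beta t_\ell$. Each of these shares can only have increased while its candidate remained active. Apply (7) to each candidate at the latest step 2 in which it took part. This gives

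$$L\beta\sum_{\ell\in Y\text{ open}}t_\ell\le404m.$$

The expected number of hits in step 3 is thus at most $404\kappa m/\beta=O(B)$. ∎

### 4.3 Verifying a proposed winner

Fix a proposed winner $k$. Let $V$ be a set of its rivals, and take $u_j=g_{jk}$. By (2),

$$F_j:=r_j-r_k-M_j=\sum_Y(1-\theta_j)u_j-D_{jk}.$$

Since $1-\theta_j\le\varphi_j$, formula (4) estimates $F_j$.

**Verification rule.** Halve every scale $R_j$ for which the estimate of $F_j$ is at least $-2R_j$. If fewer than $\gamma m$ active candidates qualify, abort instead.

**Lemma 4 (Verification).** *Suppose all estimates are accurate. Every removed rival has $r_j>r_k$. If $k$ is the winner and $C_L(y)<B$, the call does not abort.*

*Proof.* Just before any halving of $R_j$,

$$r_j-r_k\ge M_j-3R_j.$$

A rival removed in step 1 or 4 has $S_j\ge99$. By Lemma 2, it has been halved, and $M_j>24R_j$ just before its last halving. Hence $r_j>r_k$.

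A rival removed for its small scale had $3R_j<1$ before the last halving. Then $r_j-r_k$ is a nonzero integer greater than $-1$, so it is positive.

For the last claim, a light candidate has $F_j\ge-R_j$ and therefore qualifies. At least $(1-\gamma-\gamma^2)m\ge\gamma m$ active candidates are light. ∎

### 4.4 Eliminating candidates without knowing the winner

Let $m\ge2$. For each row, choose a median $\mu_i$ from the values $(a_{ji})_{j\in V}$, and put

$$u_j(i,v)=(a_{ji}-\mu_i)v-\min(0,a_{ji}-\mu_i).$$

Then

$$r_j=\sum_i\mu_iy_i+o_j+\sum_Yu_j,$$

where the $o_j$ are known and distinct modulo $2K$. All values of $u_j$ are multiples of $2K$. The median ensures that **each fact has $u_j=0$ for at least $m/2$ candidates**.

Put $d_{jk}=\max(0,u_j-u_k)$. The gain $g_{jk}$ equals $u_j-u_k$ minus its minimum over the two facts of the row. That minimum is nonpositive, because $u_j$ vanishes on one of them. Therefore $d_{jk}\le\min(u_j,g_{jk})$.

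For active $j,k$, define

$$
\begin{aligned}
E_{jk}&=o_k-o_j+\sum_Y\varphi_kd_{kj}-\sum_Y(1-\theta_j)d_{jk}\\
&=r_k-r_j+\sum_Y\theta_jd_{jk}-\sum_Y(1-\varphi_k)d_{kj}.
\end{aligned}\tag{8}
$$

Accurate estimates of the two sums in the first line determine $E_{jk}$ within $R_j+R_k$. Say that $j$ *excludes* $k$ if the estimate exceeds $2(R_j+R_k)$.

**Elimination rule.** Remove, simultaneously, all candidates excluded by more than $\gamma^2m$ active candidates. Call a remaining candidate *eligible* if it excludes at most $\gamma m$ of those remaining. Halve the $\lceil\gamma m\rceil$ largest scales among eligible candidates.

At most $\gamma^2m^2$ exclusions remain after the removals, so at most $\gamma m$ candidates are ineligible. If the call has not ended, at least $(1-2\gamma)m$ are eligible. The rule is therefore well defined.

**Lemma 5 (The winner survives).** *Suppose all estimates are accurate, the winner $k$ belongs to $V$, and $C_L(y)<B$. Then $k$ is not removed.*

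*Proof.* We check each cause of removal.

*Exclusion.* For a light candidate $j$, (5) and (8) give

$$E_{jk}\le r_k-r_j+\sum_Y\theta_jd_{jk}\le R_j.\tag{9}$$

Such a candidate does not exclude $k$. By Lemma 1, at most $\gamma^2m$ candidates do.

*Spending.* Consider the moment just before a halving of $R_k$. Let $J$ be the set of active candidates that are light, have $R_j\le R_k$, and are not excluded by $k$.

At most $\gamma m$ candidates belong to each of four groups: those removed, those ineligible, those eligible with a larger scale, and those excluded by $k$. At most $\gamma^2m$ active candidates are not light. Thus

$$|V\setminus J|\le(4\gamma+\gamma^2)m<m/4.$$

For $j\in J$, non-exclusion gives $E_{kj}\le3(R_k+R_j)\le6R_k$. Using (8), then $1-\varphi_j\le\theta_j$ and (9), we obtain

$$\sum_Y\theta_kd_{kj}=E_{kj}+r_k-r_j+\sum_Y(1-\varphi_j)d_{jk}\le7R_k.$$

Each fact has $u_j=0$ for at least half of $V$, and hence for at least a third of $J$. For these candidates, $d_{kj}=u_k$. Averaging over $J$ gives $M_k\le21R_k$.

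Lemma 2 now gives $S_k\le84$ throughout the call. Neither step 1 nor step 4 removes $k$.

*Small scale.* At the same moment, $|J|>3m/4>1$, so $J$ contains some $j\ne k$. The number

$$I=o_j-o_k+\sum_O(u_j-u_k)$$

is a nonzero integer, by its residue modulo $2K$.

For $h\in\{j,k\}$, an open fact has $\varphi_hu_h\le R_h$, and a fact in $O$ has $\theta_hu_h\le R_h$. On each fact, at most one of $d_{jk},d_{kj}$ is nonzero. The first line of (8) therefore gives

$$|E_{kj}-I|\le nR_k,\qquad |E_{jk}+I|\le nR_k.$$

Both $E_{kj}$ and $E_{jk}$ are at most $6R_k$. Hence $1\le|I|\le(n+6)R_k$, and the halved scale is at least $1/(2n+12)$. ∎

### 4.5 The policy

> **Input:** the risk functions and $\delta$.
>
> For $B=2,4,8,\ldots$, up to the first power of two greater than $n$:
>
> 1. Start with all candidates. Apply elimination calls to the survivors until at most one remains.
> 2. If a candidate $k$ remains, apply verification calls to its rivals until all are removed or a call aborts. If all are removed, return $k$.
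>
> If no budget returns a candidate, read all labels and return the winner.

*Proof of Theorem 2.* Every call that does not abort removes more than a fraction $\gamma$ of its input. Each budget therefore uses $O(\log K)$ calls and $O(\log K\log W)$ rounds. This also proves polynomial running time.

A round uses $O(K^2)$ estimates, so the total number is $W^{O(1)}$. By Lemma 3 and the choice of $c_0$, all are accurate with probability at least $1-\delta/n$. On that event, Lemma 4 shows that the returned candidate is the winner.

On the same event, Lemmas 4 and 5 show that the policy stops by the first budget above $C_L(y)$. The budgets used sum to at most $4C_L(y)$. Lemma 3 thus bounds the expected number of hits up to the first inaccurate estimate by $O(C_L(y)\log K\log W)$. At most $n$ hits follow an inaccurate estimate, which adds at most $\delta$ to the expectation.

For the last claim, fix the policy's randomness and all labels other than $y_i$. These determine whether row $i$ is ever probed and which of its facts is probed first. Regard any final read as a probe of $(i,1)$. That first fact is true with conditional probability at least $\eta$. Summing over rows shows that the expected number of hits is at least $\eta\,\mathbb EN$. ∎

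## 5 Why every policy pays for a soft certificate

### 5.1 Building a certificate from repeated runs

The usual bandit lower bound changes the means until the best arm changes. Here the winner depends on the realized labels. Moreover, the labels already read may determine both the closest rival and the rows that a policy samples next. We handle this by running the policy several times and choosing each change of measure from the earlier runs.

**Theorem 3 (Lower bound).** *Let the labels be independent, with probabilities in $[\eta,1-\eta]$. Every $\delta$-correct policy satisfies*

$$\mathbb EC_L(y)\le O\Big(\frac{L}{\ln(1/\delta)}\,\big(\eta^{-1}+\log W\big)\log W\Big)\,\mathbb EN.$$

*In particular, $\mathbb EC_L(y)=O(\eta^{-1}\log^3W)\,\mathbb EN$.*

*Proof.* *Construction.* Let $\Pi$ return the most frequent answer from $\rho=O(L/\ln(1/\delta))$ independent runs of the policy. Its error on every labeling is at most

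$$\big(4\delta(1-\delta)\big)^{\rho/2}\le\delta^{\rho/10}\le e^{-2L}$$

for a suitable $\rho$.

Draw $y$ and run $\Pi$ on it $T=\lceil\log_2(4nK^2)\rceil$ times, with independent random seeds. Let $Q_\tau$ be the rows read by run $\tau$, and let $H_\tau=Q_1\cup\dots\cup Q_\tau$. Let $\mathcal F_\tau$ record the seeds and labels seen in those runs. Given $\mathcal F_\tau$, the labels outside $H_\tau$ retain their product distribution.

Put

$$x_i^\tau=\Pr(i\in Q_\tau\mid\mathcal F_{\tau-1}),\qquad \nu=\frac2\eta+4\ln(2n),\qquad \Gamma=72\nu.$$

Set $z_i=\infty$ on $H_T$. Elsewhere set $z_i=\Gamma\sum_\tau x_i^\tau$, raised to $\infty$ if it is at least one. The expected size of $z$ is at most $(1+\Gamma)T\rho\,\mathbb EN$.

We will show that $z$ fails to be a soft certificate with probability at most $1/(2n)$. Since $C_L(y)\le n$, this gives

$$\mathbb EC_L(y)\le(1+\Gamma)T\rho\,\mathbb EN+\tfrac12.$$

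The theorem then follows from $C_L(y)\ge1$.

*A perturbation chosen before the run.* Fix distinct candidates $k,j$ and a run $\tau$, and condition on $\mathcal F_{\tau-1}$. Put $\Delta_i=|a_{ji}-a_{ki}|$, $w_i=\Gamma x_i^\tau$ and

$$U=\{i\notin H_{\tau-1}:\ \Delta_i>0,\ w_i<1\}.$$

Call a label *favorable* if it is the value that makes $r_j-r_k$ larger. For $i\in U$, let $I_i$ indicate this value, and let $p_i$ be its probability.

If $\sum_Up_iw_i\le9L$, set $\theta_i=1$ throughout $U$. Otherwise set

$$\theta_i=\min(1,\lambda\Delta_i/w_i),$$

with $\theta_i=1$ when $w_i=0$, and choose $\lambda>0$ so that $\sum_Up_iw_i\theta_i^2=9L$.

Let $\theta_i'$ be the point of $[1/(2n),1-1/(2n)]$ nearest to $\theta_i$, and put $q_i=p_i(1-\theta_i')$. The Bernoulli relative entropy satisfies

$$\mathrm{kl}(p_i,q_i)\le\min\Big\{p_i\ln\frac1{1-\theta_i'},\ \frac{p_i\theta_i'^2}{(1-\theta_i')\eta}\Big\}\le\nu p_i\theta_i^2+\frac1n.\tag{10}$$

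The second entry in the minimum comes from the chi-squared bound. For the last inequality, use the first entry if $\theta_i<1/(2n)$ or $\theta_i'>1/2$, and the second otherwise.

*Quiet runs.* Let $\Lambda$ be the likelihood ratio of the labels in $Q_\tau\cap U$ under the probabilities $p_i$ and $q_i$. Call the run *quiet* for $(k,j)$ if

$$\Lambda\le e^L\quad\text{and}\quad\sum_{Q_\tau\cap U}p_iw_i\theta_i^2\le L.$$

Whether the run reads row $i\in U$ is independent of $y_i$. Hence (10) gives

$$\mathbb E\ln\Lambda=\sum_Ux_i^\tau\,\mathrm{kl}(p_i,q_i)\le L/8+1.$$

Since $\mathbb E\Lambda^{-1}=1$, the negative part of $\ln\Lambda$ has mean at most one. Its positive part thus has mean at most $L/8+2\le L/4$. The sum in the second condition has mean at most $9L/\Gamma\le L/4$, because $x_i^\tau<1/\Gamma$ on $U$.

By Markov's inequality, the run is quiet with conditional probability at least $1/2$. Quietness is $\mathcal F_\tau$-measurable. The probability that a given pair has no quiet run is therefore at most $2^{-T}$.

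*A quiet run leaves a margin.* Put $U'=U\setminus Q_\tau$. We claim that

$$\Pr\Big(\text{run $\tau$ is quiet, returns $k$, and }\sum_{U'}I_i\theta_i\Delta_i>r_j(y)-r_k(y)\Big)\le8n^2e^{-L}.\tag{11}$$

Obtain $\tilde y$ by flipping each favorable label in $U'$ independently with probability $\theta_i'$. The run has the same transcript on $\tilde y$ as on $y$.

Compare this with a second experiment, in which the seed is independent of the labels and the rows of $U$ have probabilities $q_i$. Given the seed and transcript, the unread labels have the same distribution in both experiments. The density of the seed and $\tilde y$ relative to the second experiment is therefore $\Lambda$.

In the second experiment, $\Pi$ errs with probability at most $e^{-2L}$. Consequently,

$$\Pr(\text{the run is quiet and its answer is wrong for }\tilde y)\le e^{-L}.\tag{12}$$

Now fix $y$ and the seed. The favorable rows of $U'$ with $\theta_i>1-1/(2n)$ all flip with probability at least $1/2$. Its other favorable rows have $\theta_i'\ge\theta_i$. If there are any, let $X$ be their total flipped weight and $\Delta_*$ their largest weight. Jensen's inequality, keeping only the row of weight $\Delta_*$ random, gives

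$$\mathbb E\max(0,X-\mathbb EX)\ge\frac{\Delta_*}{4n}.$$

Since $X-\mathbb EX\le n\Delta_*$, we have $\Pr(X\ge\mathbb EX)\ge1/(4n^2)$.

The total flipped weight thus reaches $\sum_{U'}I_i\theta_i\Delta_i$ with probability at least $1/(8n^2)$. On the event in (11), this makes $j$ beat $k$ at $\tilde y$. Inequality (12) proves the claim.

*From one perturbation to the whole region.* Suppose $k$ is the winner of $y$, but $r_j(y')<r_k(y')$ at some point of the region (1) for $z$. Put $\xi_i=|y_i'-y_i|$.

Every row with $\Delta_i\xi_i>0$ has finite precision. It therefore lies in $U'$ and has $w_i\le z_i$. Only favorable rows can lower the margin, so

$$\sum_{U'}I_i\xi_i\Delta_i>r_j(y)-r_k(y),\qquad \sum_{U'}I_iw_i\xi_i^2\le L.$$

If all $\theta_i=1$, the first inequality also holds with $\theta$ in place of $\xi$. Otherwise, $\theta_i$ maximizes $2\lambda\Delta_i\xi-w_i\xi^2$ over $\xi\in[0,1]$. Hence

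$$2\lambda\sum_{U'}I_i\Delta_i(\theta_i-\xi_i)\ge\sum_{U'}I_iw_i\theta_i^2-L.$$

Given $\mathcal F_\tau$ for a quiet run, the sum on the right has independent terms in $[0,1]$ and mean at least $8L$. By the Chernoff bound, it falls below $L$ with probability at most $e^{-L}$. Apart from this exception, a failure of $z$ and a correct quiet run imply the event in (11).

A union bound over incorrect runs, ordered pairs and run indices gives

$$\Pr(z\text{ fails})\le Te^{-2L}+K^2\big(2^{-T}+T(8n^2+1)e^{-L}\big)\le\frac1{2n}$$

for sufficiently large $c_0$. ∎

### 5.2 Some label noise is necessary

**Proposition 1 (Dependence on the noise level).** *For every $\eta\le1/2$, there is a two-candidate pool on which every $1/4$-correct policy has expected cost $\Omega(1/\eta)$ under some product distribution with probabilities in $[\eta,1-\eta]$. An exact policy designed for that distribution has expected cost at most two.*

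*Proof.* Take $n=\lfloor1/\eta\rfloor$ and, before removing ties, $r_1=\sum_iy_i$ and $r_2=0$. Candidate 2 wins exactly when some label is one.

Under $P_i$, row $i$ is one with probability $1-\eta$, and every other row with probability $\eta$. Reading row $i$ first costs at most $1+\eta n\le2$ in expectation.

Choose $i$ uniformly, and run any $1/4$-correct policy with the same seed on the zero vector and on the unit vector $e_i$. With probability at least $3/4$, row $i$ is not among the first $\lfloor n/4\rfloor$ rows read. With probability at least $1/2$, both answers are correct and therefore differ. So the run on $e_i$ reads more than $n/4$ rows with probability at least $1/4$.

Finally, $P_i(e_i)=(1-\eta)^n\ge1/4$. The expected cost is at least $n/64$ for some $i$. ∎

## 6 Related work

Kuboyama (2026) supplies the finite-pool setting, the affine form of AUGRC, the gains in (2) and the removal of a common label term. Its acquisition lower bound concerns exact policies with independent uniform orders and fixed $K$. Theorem 1 treats arbitrary ranks, any $K$ and positive error probability.

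The closest statistical results come from pure exploration. Garivier and Kaufmann (2016) characterize best-arm identification as $\delta\to0$. Chen et al. (2017) and Fiez et al. (2019) give nearly instance-optimal bounds for combinatorial and linear problems. These models provide a fresh observation at each query and seek the best mean. Katz-Samuels et al. (2021) develop experimental design for pool-based classification, with an upper bound that also applies to fixed labels.

Definition (1) adapts the change-of-measure programs in that literature. It caps the cost of a row at one and restricts alternatives to the cube. Separating exploration from verification also appears in Chen et al. (2017).

For exact evaluation under a known product distribution, Deshpande et al. (2014) give a 3-approximation for a linear threshold and a logarithmic approximation for ranking linear functions. Ghuge et al. (2022) treat several halfspaces by truncating gains at a chosen scale. Our truncated bids draw on these methods and on knapsack-cover inequalities (Carr et al., 2000).

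Megow and Schlöter (2023) find a minimum-value set and its value under unknown balanced distributions. Our conversion from hits to labels follows their way of charging queries to favorable outcomes. Sharing the cost of a fact resembles the method of equal shares (Peters et al., 2021).

Label-efficient model comparison has been studied by Sawade et al. (2012), Hara et al. (2024) and Okanovic et al. (2025). Confidence sequences for sampling without replacement (Waudby-Smith and Ramdas, 2020) give valid stopping rules on a fixed pool. Archer and Kelbel (2026) apply them to model selection, without claiming optimal label cost.

When $P$ is a point mass, $\mathrm{OPT}_\delta(P)$ is a form of randomized certificate complexity (Aaronson, 2008; Grossman et al., 2020). We know of no earlier policy for general affine risks that approaches $\mathrm{OPT}_\delta(P)$ within factors polylogarithmic in both $n$ and $K$ at every error level.

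## 7 Discussion

At a fixed noise level, the label cost of model choice is the expected size of a soft certificate, up to logarithmic factors. Lowering $\delta$ enlarges the region that the certificate must protect. Sampling then gives way to reading, until the exact certificate is recovered. A perfect model of the label probabilities can save only a polylogarithmic factor over a policy that starts from the predictions and ranks alone.

**Limitations.** The constants are large, and we do not claim that the logarithmic exponents are optimal. The policy has not been tested on data. Its overhead has a factor $\eta^{-2}$, whereas Proposition 1 forces only $\eta^{-1}$. Correctness holds for every labeling, but the lower bound assumes independent labels. Risk tolerances and differing multiclass predictions are not covered.
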